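# Posterior Covariance Inflation under Adaptive Sampling with an Application to Elliptical Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with Gaussian prior and noise, no observation can increase the posterior covariance. For other distributions it can, and this is the main obstacle in proving the elliptical potential lemma for general distributions. In this note, we ask how large the increase can be on a *typical* run in dimension $d$. It is polynomial even for the uniform prior on a cube. For any i.i.d. noise of finite variance, an adaptive design raises the variance in some direction to $\Omega(d^{1/3})$ times its prior value, with probability $0.99$. The largest factor that we know of from earlier work on log-concave priors is of order $\log d$. We also prove that the worst factor over all models with log-concave posteriors is $\Theta(\sqrt d)$. For Gaussian noise and i.i.d. coordinates with a continuous compactly supported density, a factor of order $d$ is attainable exactly when the prior is not log-concave. As an application, we show that the elliptical potential bound for the $p$-th power of the covariance, $p>1$, extends to general distributions exactly when $p\le2$, and fails for $p>4$ even on the cube with Gaussian noise.

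## 1. Introduction

The elliptical potential lemma measures how quickly uncertainty disappears in a sequential linear model (Lai and Wei 1982, Abbasi-Yadkori et al. 2011). Suppose that a parameter $\theta\in\mathbb R^d$ is observed through $Y_t=\langle\theta,A_t\rangle+\varepsilon_t$, where each action $A_t$ may depend on the past. If the prior and the noise are Gaussian, the posterior covariance is

$$
\Sigma_t=\Big(\Sigma_1^{-1}+\sigma^{-2}\sum_{\tau<t}A_\tau A_\tau^\top\Big)^{-1},
\qquad\text{so that}\qquad \Sigma_1\succeq\Sigma_2\succeq\cdots. \tag{1.1}
$$

The lemma bounds $\sum_t A_t^\top\Sigma_tA_t$. Hamidi and Bayati (2021) extended it to the true posterior covariance $\Gamma_t$ under general distributions. Their main difficulty is that $\Gamma_t$ can increase, and that adaptive actions can follow the directions in which it does. In their example the increase occurs in dimension one, on a rare event. We ask whether it can be both large and likely. That is, we study the *inflation factor*

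$$
\rho_t:=\max_{v\ne0}\frac{v^\top\Gamma_tv}{v^\top\Gamma_1v},\qquad \rho^\star:=\sup_t\rho_t .
$$

There are reasons to expect $\rho^\star$ to be small for well-behaved priors. The variance in any fixed direction is a supermartingale. For strongly log-concave priors and log-concave noise, the inequality of Brascamp and Lieb (1976) bounds $\Gamma_t$ on every run. For a log-concave prior measured equally in all directions, $\Gamma_t$ is the covariance process of stochastic localization (Eldan 2013). The largest typical inflation that we know of for that process is of order $\log d$, for a product of exponentials (Klartag and Lehec 2024, Section 8).

Two related phenomena are known. The covariance can be large at particular, possibly very unlikely, observations; see the discussion of Gaussian tilts in Kook and Vempala (2026). Also, adaptivity can make the worst-case estimation error much larger than (1.1) suggests (Lattimore 2023). Neither says that a typical posterior is more spread out than the prior.

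Our primary contribution is to show that adaptive sampling causes polynomial inflation for the uniform prior on a cube. Measuring the coordinates of this prior separately always gives $\rho^\star\le3$. We construct a design for which $\rho^\star=\Omega(d^{1/3})$ with probability close to one. We then determine what log-concavity does guarantee. In general $\rho^\star=O(d)$ in probability, and log-concavity of the posteriors improves this to $O(\sqrt d)$. The second bound is attained by revealing the cell of a convex partition of the cube. The first is attained, under Gaussian noise, by every i.i.d. prior with a continuous compactly supported density that is not log-concave. We do not determine the exact exponent for log-concave priors with additive Gaussian noise, which our results place in $[1/3,1/2]$.

Our secondary contribution concerns the sums $\sum_tA_t^\top\Sigma_t^pA_t$ studied by Carpentier et al. (2020). We find the powers $p>1$ for which their bound survives when $\Sigma_t$ is replaced by $\Gamma_t$, and show that log-concavity does not restore it for large $p$.

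Section 2 presents the results on inflation and Section 3 the application. The proofs are in Appendices A and B.

## 2. Covariance Inflation for General Distributions

We use the model of Hamidi and Bayati (2021). Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be a filtration with $\mathcal F_1$ trivial. The action $A_t$ is $\mathcal F_t$-measurable with $\|A_t\|\le1$, and $Y_t$ is $\mathcal F_{t+1}$-measurable with

$$
\mathbb E[Y_t\mid\mathcal F_t,\theta]=\langle\theta,A_t\rangle,\qquad \operatorname{Var}(Y_t\mid\mathcal F_t,\theta)\le\sigma^2,
$$

where $\sigma>0$. Put $\Gamma_t:=\operatorname{Cov}(\theta\mid\mathcal F_t)$ and assume that $\Gamma_1$ is finite and invertible. The noise is *additive* if $Y_t=\langle\theta,A_t\rangle+\varepsilon_t$, the $\varepsilon_t$ are i.i.d. and independent of $\theta$, and $\mathcal F_t=\sigma(Y_1,\dots,Y_{t-1})$. A *design* is a rule for choosing the actions. The letters $c,C$ denote positive constants, which are universal unless they carry a subscript.

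Our main example is the uniform prior on

$$
Q:=[-d^{-1/2},d^{-1/2}]^d .
$$

Here $\|\theta\|\le1$ and $\Gamma_1=\gamma I$ with $\gamma:=1/(3d)$. We first describe the design as if linear functions of $\theta$ could be measured exactly. Its basic step cuts a rectangle parallel to a diagonal.

**Lemma 2.1 (Merging).** *Let $w_1,w_2$ be orthonormal. Suppose that $\langle w_1,\theta\rangle$ and $\langle w_2,\theta\rangle$ are independent and uniform on intervals of lengths $\ell_1,\ell_2$. Put*

$$
u:=\frac{\ell_2w_1-\ell_1w_2}{\sqrt{\ell_1^2+\ell_2^2}},\qquad w:=\frac{\ell_1w_1+\ell_2w_2}{\sqrt{\ell_1^2+\ell_2^2}} .
$$

*Given $\langle u,\theta\rangle$, the variable $\langle w,\theta\rangle$ is uniform on an interval of squared length $(\ell_1^2+\ell_2^2)\,U$, where $U$ is uniform on $[0,1]$.*

Thus one measurement replaces two variances $v_1,v_2$ by $(v_1+v_2)U$. This is the rule in Ulam's redistribution problem, where random pairing leads to an exponential law (Blackwell and Mauldin 1985). An adaptive design can instead pair variances that are nearly equal. Since $\mathbb E(2vU)^3=2v^3$, this nearly preserves the expected sum of cubes while the number of terms falls. That is the source of the exponent $1/3$.

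Fix a target $M>1$. A *segment* is a unit vector $w$ together with an interval $J$. Its *size* is $|J|^2/(12M\gamma)$, the variance of the uniform law on $J$ in units of $M\gamma$.

> **Algorithm 1 (Merging segments of similar size)**
>
> 1. Start with the list of segments $(e_j,[-d^{-1/2},d^{-1/2}])$, $j=1,\dots,d$, each of size $1/M$.
> 2. While the list has two segments with sizes $x,y<1$ and $(x-y)^2\le(x+y)^3/100$:
>    - Take the first such pair, form $u,w$ as in Lemma 2.1, and request the value $z$ of $\langle u,\theta\rangle$.
>    - Replace the pair by $(w,J)$, where $J$ is the range of $\langle w,\cdot\rangle$ on the chord $\{\langle u,\cdot\rangle=z\}$ of their rectangle. If $J$ has no interior, halt with empty output.
> 3. Output the segments of size at least $1$.

The next lemma is the main step. Its proof adds a quartic term to the sum of cubes, which pays for the imperfect matching.

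**Lemma 2.2.** *Let $\theta$ be uniform on $Q$ and let $d\ge80M^3$. With exact measurements, Algorithm 1 outputs at least $d/(96M^3)$ segments with probability at least $1-\exp(-d/(1440M^3))$.*

With noise, we answer each request by averaging repeated observations. The errors do not compound, because a noisy run coincides with an exact run on a nearby point of almost the same distribution.

**Theorem 2.3 (Inflation on the cube).** *Let $\theta$ be uniform on $Q$ and let the noise be additive, with any distribution of mean zero and variance at most $\sigma^2$. Let $\delta\in(0,1)$, $M>1$ and $d\ge80M^3$. There is a design with $T=d\lceil4\sigma^2d^4/\delta^2\rceil$ rounds such that, with probability at least $1-\delta-2\exp(-d/(1440M^3))$,*

$$
\Gamma_{T+1}\text{ has at least }\frac{d}{96M^3}\text{ eigenvalues that are at least }\frac M8\,\gamma .
$$

*In particular, for large $d$, one can have $\rho_{T+1}\ge c\,d^{1/3}$ with probability $0.99$.*

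We next give the limits of inflation.

**Theorem 2.4 (Inflation with log-concave posteriors).**

1. *In every model, $\mathbb P(\rho^\star\ge s)\le d/s$ for all $s>0$.*
2. *If the law of $\theta$ given $\mathcal F_t$ is almost surely log-concave for every $t\geq1$, then $\mathbb P(\rho^\star\ge s)\le Cd/s^2$. Hence $\mathbb E\rho^\star\le C\sqrt d$.*
3. *The order $\sqrt d$ is optimal. For every $\delta\in(0,1)$, the cube $Q$ has a finite partition into convex polytopes, up to null sets, with the following property. If $\theta$ is uniform on $Q$ and $Y_1$ reveals its cell, then with probability at least $1-\delta$,*
$$
\rho_2\ge\tfrac14\big\lfloor\sqrt{\delta^3d/80}\big\rfloor .
$$

Part 2 applies whenever the prior is log-concave and the noise is additive and log-concave. It is a short consequence of an inequality of Bobkov (2007) and the thin-shell theorem of Klartag and Lehec (2025). In part 3 the noise depends on $\theta$, as the model permits. For independent coordinates, log-concavity is exactly what separates the first two bounds.

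**Theorem 2.5 (Dichotomy for i.i.d. priors).** *Let the coordinates of $\theta$ be i.i.d. with a fixed continuous, compactly supported density $f$, and let the noise be additive and $\mathcal N(0,\sigma^2)$. If $f$ is log-concave, every design has $\mathbb E\rho^\star\le C\sqrt d$. Otherwise, for all large $d$, some design with finitely many rounds has $\mathbb P(\rho^\star\ge c_fd)\ge3/4$.*

**Remark 2.6.** If (1.1) is started from $\Sigma_1=\Gamma_1$, Theorem 2.3 shows that it can understate a posterior variance by a factor of order $d^{1/3}$ on most runs. This applies to any bandit algorithm with adaptively changing action sets, including Thompson sampling, since singleton action sets force the design.

**Remark 2.7.** The exponent $1/3$ is optimal among exact designs in which each measurement lies in the span of two current segments. Whatever pairs and directions are chosen, $\mathbb P(\rho^\star\ge s)\le d/s^3$; see Appendix A. We do not know whether other designs do better, or whether a nonadaptive design can cause polynomial inflation on the cube with Gaussian noise.

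**Remark 2.8.** After rescaling to the unit cube, most of the volume in Theorem 2.4(3) lies in cells of length $\Omega(d^{1/4})$. Elboim and Klartag (2022) identified the same scale: every subset of volume $1/2$ meets some line in length $\Omega(d^{1/4})$, and this is tight. The additional point here is that the long pieces are convex and disjoint, so they can be the outcomes of one deterministic observation. Our construction adapts the random DNF formula of Talagrand (1996).

## 3. Elliptical Potentials with Higher Powers

For $p>1$, $\sigma=1$ and $\Sigma_1=\lambda^{-1}I$ with $\lambda\geq1$, the analysis of Carpentier et al. (2020) yields a bound of the form

$$
\sum_{t\ge1}A_t^\top\Sigma_t^pA_t\le C_p\operatorname{Tr}\Sigma_1^{p-1},
$$

which does not grow with the horizon. Its counterpart for general distributions would be

$$
\Pi_p:=\mathbb E\sum_{t\ge1}A_t^\top\Gamma_t^pA_t\le C_{p,\sigma}\operatorname{Tr}\Gamma_1^{p-1}. \tag{3.1}
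$$

Large powers emphasize the top eigenvalues of $\Gamma_t$, so (3.1) is sensitive to inflation.

**Theorem 3.1.** *Consider models with $\|\theta\|\le1$ almost surely.*

1. *If $1<p\le2$, then (3.1) always holds, with $C_{p,\sigma}=(\sigma^2+1)/(p-1)$.*
2. *If $p>2$ and $\sigma=1$, no constant makes (3.1) hold for all models.*
3. *For the uniform prior on $Q$ with additive $\mathcal N(0,\sigma^2)$ noise and large $d$, some design has*
$$
\Pi_p\ge c_p\,\sigma^2\,d^{(p-4)/3}\operatorname{Tr}\Gamma_1^{p-1}\qquad\text{for all }p>1 .
$$
*Thus (3.1) fails for $p>4$ even in this model.*

**Remark 3.2.** The failure in part 2 comes from a rare event under a highly skewed prior, and one might hope to remove it by a regularity assumption. Part 3 shows that boundedness, independence, symmetry and log-concavity together do not suffice. For log-concave priors with Gaussian noise, the range $2<p\le4$ is not settled here.

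## Appendix A. Proofs of Section 2

### Proof of Lemma 2.1

Write $\langle w_i,\theta\rangle=a_i+\ell_iU_i$, where $U_1,U_2$ are independent and uniform on $[0,1]$. Observing $\langle u,\theta\rangle$ is equivalent to observing $U_1-U_2$. Given this difference, $U_1$ is uniform on an interval of length $R:=1-|U_1-U_2|$. Increasing both $U_i$ by $s$ increases $\langle w,\theta\rangle$ by $s\sqrt{\ell_1^2+\ell_2^2}$. Finally, $\mathbb P(R\le r)=r^2$, so $U:=R^2$ is uniform. ∎

### Proof of Lemma 2.2

The following invariant holds by induction. The vectors $w_j$ in the list have disjoint coordinate supports, and together with the measured directions they form an orthonormal basis. The points of $Q$ consistent with the measurements form a box, whose side along $w_j$ is $J_j$. The posterior is uniform on this box. Hence Lemma 2.1 applies at every merge, conditionally on the past, and almost surely every new interval has an interior.

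Let $\psi(x):=x^3+x^4$, and let $\Psi$ be the sum of $\psi$ over the sizes in the list. Consider a merge of sizes $x,y$. Put $s:=x+y<2$ and $h:=|x-y|\le s$. The change in $\Psi$ is $\Delta=\psi(sU)-\psi(x)-\psi(y)$. Conditionally on the past,

$$
\begin{aligned}
\mathbb E\Delta
&=\frac{s^3}4+\frac{s^4}5-\frac{s^3+3sh^2}4-\frac{s^4+6s^2h^2+h^4}8\\
&\ge\frac{3s^4}{40}-h^2\Big(\frac{3s}4+\frac{7s^2}8\Big)
\ \ge\ \frac{3s^4}{40}-\frac52sh^2\ \ge\ \frac{s^4}{20},
\end{aligned}
$$

where the last step uses $h^2\le s^3/100$. Both $\psi(sU)$ and $\psi(x)+\psi(y)$ lie in $[0,\psi(s)]$. Thus $|\Delta|\le3s^3\le24$ and $\Delta^2\le36s^4$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,

$$
\mathbb Ee^{-\Delta/720}\le1-\frac{s^4}{20\cdot720}+\frac{36s^4}{720^2}=1 .
$$

So $e^{-\Psi/720}$ is a supermartingale. Initially $\Psi\ge D:=d/M^3$, and there are fewer than $d$ merges. By Markov's inequality, the final value of $\Psi$ exceeds $D/2$ with probability at least $1-e^{-D/1440}$.

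Let $x_1\le\dots\le x_k$ be the final sizes that are below $1$, and put $x_0:=0$. No pair of them can be merged, so for $i\ge2$,

$$
x_i-x_{i-1}>x_i^{3/2}/10\ge x_i^3/10 .
$$

Also $x_1-x_0\ge x_1^3/10$. Summing gives $\sum_ix_i^3\le10$, so these segments contribute at most $20$ to $\Psi$. Every other segment has size below $2$ and contributes at most $24$. When $\Psi>D/2$ and $D\ge80$, the output therefore has at least $(D/2-20)/24\ge D/96$ segments. ∎

### Proof of Theorem 2.3

Let $N:=\lceil4\sigma^2d^4/\delta^2\rceil$ and divide the rounds into $d$ blocks of length $N$. In block $i$, play the $i$-th requested direction $u_i$ and report the average observation $z_i$ to Algorithm 1. If the algorithm halts after $m$ requests, play $0$ in the remaining blocks.

*Step 1: a noisy run is an exact run on another point.* For the analysis, let $u_{m+1},\dots,u_d$ be the vectors $w_j$ of the final list. Then each $u_i$ is a measurable function of $z_1,\dots,z_{i-1}$, and $u_1,\dots,u_d$ is an orthonormal basis for every $z\in\mathbb R^d$. For a fixed $\xi\in\mathbb R^d$, define

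$$
\Phi_\xi(z):=\sum_{i=1}^d(z_i-\xi_i)\,u_i(z_1,\dots,z_{i-1}).
$$

This is a volume-preserving bijection of $\mathbb R^d$. Indeed, for fixed $z_1$ it is a map of the same form from $\mathbb R^{d-1}$ to the hyperplane $\{\langle u_1,\cdot\rangle=z_1-\xi_1\}$, so the claim follows from induction and Fubini's theorem.

Now let $\xi_i$ be the average noise in block $i$. The vector $\xi$ is independent of $\theta$. We have $z_i=\langle u_i,\theta\rangle+\xi_i$ for $i\le m$, and we define $z_i$ by the same formula for $i>m$. Then $\theta=\Phi_\xi(z)$. Put $\theta':=\Phi_0(z)$, so that

$$
\langle u_i,\theta'\rangle=z_i\quad\text{for all }i,\qquad\|\theta'-\theta\|=\|\xi\| .
$$

The noisy run on $\theta$ is therefore the exact run on $\theta'$. Given the noise, $\theta'=\Phi_0\circ\Phi_\xi^{-1}(\theta)$ has density at most $1/\operatorname{vol}(Q)$. With $D=d/M^3$, Lemma 2.2 gives

$$
\mathbb P\big(\theta'\in Q\text{ and the output has fewer than }D/96\text{ segments}\big)\le e^{-D/1440}.
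$$

Let $E$ be the event that $\operatorname{dist}(\theta,\partial Q)>\|\xi\|$ and the output has at least $D/96$ segments. A union bound over coordinates gives $\mathbb P(\operatorname{dist}(\theta,\partial Q)\le r)\le d^{3/2}r$. Since $\mathbb E\|\xi\|\le\sigma\sqrt{d/N}$,

$$
\mathbb P(E^c)\le e^{-D/1440}+\sigma d^2/\sqrt N\le e^{-D/1440}+\delta/2. \tag{A.1}
$$

*Step 2: the posterior covariance.* Let $\mathcal G$ be generated by all the noise variables and $(m,z_1,\dots,z_m)$. It contains $\mathcal F_{T+1}$. Given the noise, $z$ is uniform on $\Phi_\xi^{-1}(Q)$. The vectors $w_j$ depend only on $z_1,\dots,z_m$. Hence, given $\mathcal G$, the point $\theta$ is uniform on the section $Q\cap(\theta+\operatorname{span}_jw_j)$.

Let $L(x,w)$ be the length of the chord of $Q$ through $x$ in direction $w$. Since the $w_j$ have disjoint supports, this section is a box with sides $L(\theta,w_j)$. On $E$, both $\theta'$ and $2\theta-\theta'$ belong to $Q$. Taking midpoints of $2\theta-\theta'$ with the points of the chord through $\theta'$ shows that

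$$
L(\theta,w_j)\ge L(\theta',w_j)/2=|J_j|/2 .
$$

Let $P$ be the orthogonal projection onto the span of the output directions. It is $\mathcal F_{T+1}$-measurable, and on $E$ we have $\operatorname{Cov}(\theta\mid\mathcal G)\succeq(M\gamma/4)P$. By the law of total variance,

$$
\Gamma_{T+1}\succeq\mathbb E\big[\operatorname{Cov}(\theta\mid\mathcal G)\mid\mathcal F_{T+1}\big]\succeq\mathbb P(E\mid\mathcal F_{T+1})\,\frac{M\gamma}4\,P .
$$

By Markov's inequality, $\mathbb P(E\mid\mathcal F_{T+1})\ge1/2$ outside an event of probability at most $2\mathbb P(E^c)$. When this holds, $P$ has rank at least $D/96$, because its rank is $\mathcal F_{T+1}$-measurable. The theorem follows from (A.1). For its last assertion, take $\delta=0.005$ and $M=(d/(1440\log400))^{1/3}$. ∎

### Proof of Theorem 2.4

*Parts 1 and 2.* Let $X:=\Gamma_1^{-1/2}(\theta-\mathbb E\theta)$, so that $\rho_t=\|\operatorname{Cov}(X\mid\mathcal F_t)\|_{\rm op}$. The trace of $\operatorname{Cov}(X\mid\mathcal F_t)$ is a nonnegative supermartingale starting at $d$. The maximal inequality gives part 1.

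For part 2 we use two known results.

- The Cheeger constant $h$ of any log-concave random vector $Z$ satisfies $h\ge c\operatorname{Var}(\|Z\|^2)^{-1/4}$ (Bobkov 2007). Cheeger's inequality, applied to linear functions, then gives $\|\operatorname{Cov}Z\|_{\rm op}^2\le C\operatorname{Var}(\|Z\|^2)$. If $Z$ lives on an affine subspace, apply this within the subspace, with the origin at its point nearest to $0$.
- A log-concave $X\in\mathbb R^d$ with mean zero and identity covariance has $\operatorname{Var}(\|X\|^2)\le Cd$ (Klartag and Lehec 2025, Theorem 1.1).

By the first, $\rho_t^2\le C\operatorname{Var}(\|X\|^2\mid\mathcal F_t)$. The right side is a nonnegative supermartingale. By the second, it starts at $O(d)$. The maximal inequality gives the tail bound, and integration gives the bound on the mean.

*Part 3.* Rescale the cube to $[0,1]^d$, where the prior variance is $1/12$. Let $k:=\lfloor\sqrt{\delta^3d/80}\rfloor$, which we may assume is positive. For a set $S$ of coordinates, define

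$$
G_S:=\{x\in[0,1]^d:\ x_a-x_b\le1/2\text{ for all }a,b\in S\}.
$$

The distribution of the range of uniform variables gives $\operatorname{vol}(G_S)=(|S|+1)2^{-|S|}$. Put $q:=(k+1)2^{-k}$, and choose an integer $m$ with $L:=mq\in[2/\delta,3/\delta]$.

Fix $k$ disjoint groups of $n:=\lfloor d/k\rfloor$ coordinates. Draw $S_1,\dots,S_m$ independently, each by picking one uniform element from every group. Define

$$
D_j:=G_{S_j}\setminus\bigcup_{i<j}G_{S_i\setminus S_j}.
$$

These sets are disjoint, because $D_i\subseteq G_{S_i}\subseteq G_{S_i\setminus S_j}$.

We first show that they can cover most of the cube. For $i\ne j$, the overlap $R:=|S_i\cap S_j|$ is $\operatorname{Binomial}(k,1/n)$. Independence of the coordinates gives

$$
\operatorname{vol}(G_{S_j}\cap G_{S_i})\le\operatorname{vol}(G_{S_j}\cap G_{S_i\setminus S_j})\le q^22^R. \tag{A.2}
$$

Put $\eta:=\mathbb E2^R-1$. Then

$$
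\eta=(1+1/n)^k-1\le4k^2/d\le\delta^3/20,\qquad\mathbb E\big[2^R\mathbf 1\{R\ge1\}\big]\le2\eta .
$$

Let $x$ be an independent uniform point of the cube, and let $Z$ count the $j$ with $x\in G_{S_j}$. Then $\mathbb EZ=L$, and (A.2) gives $\operatorname{Var}Z\le L+L^2\eta$. So $\mathbb P(Z=0)\le1/L+\eta$.

Suppose that $Z\ge1$ but $x$ lies in no $D_j$. Take the first $j$ with $x\in G_{S_j}$. Then $x\in G_{S_i\setminus S_j}$ for some $i<j$, and $S_i$ meets $S_j$ by the minimality of $j$. By (A.2), this has probability at most $\binom m2q^2\cdot2\eta\le L^2\eta$. The expected uncovered volume is thus at most

$$
1/L+(1+L^2)\eta\le\delta .
$$

Fix sets $S_j$ for which the uncovered volume is at most $\delta$.

Cut $G_{S_j}$ by all hyperplanes $x_a-x_b=1/2$ with $a,b\notin S_j$. Up to null sets, $D_j$ is a union of some of the resulting convex polytopes, and we take these as cells. The uncovered set is a union of cells of the arrangement of all hyperplanes $x_a-x_b=1/2$. Adding those cells completes the partition.

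Apart from the faces of the cube, every inequality defining a cell of $D_j$ is invariant under translation along $\mathbf 1_{S_j}$. Such a cell is therefore a union of full chords of the cube in that direction. The chord through $x$ has length

$$
\sqrt k\,\Big(1-\max_{a,b\in S_j}(x_a-x_b)\Big)\ge\sqrt k/2 .
$$

By the law of total variance, the uniform law on the cell has variance at least $k/48$ in that direction. This is $k/4$ times the prior variance.

To realize the observation in the model, number the cells $1,2,\dots$ and let $K$ be the cell of $\theta$. Take $A_1=0$ and $Y_1=\pm\sigma/K$ with an independent fair sign, and reveal nothing afterwards. Every posterior is then uniform on a convex set. ∎

### Proof of Theorem 2.5

The log-concave case is Theorem 2.4(2), so assume that $f$ is not log-concave. We create nearly binary variables, split their posterior into distant clusters, and wait until one cluster holds about half the mass. Similar mechanisms appear in the phase transition for binary signals of Tanaka (2002) and in the code-based priors of Elder (2016).

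For any vector $a$, we can observe $\langle a,\theta\rangle$ plus standard Gaussian noise. To do so, play $\sigma a/\sqrt r$ for $r\ge\sigma^2\|a\|^2$ rounds; the sum of the observations is a sufficient statistic.

We fix universal constants in the following order.

- Choose $\alpha\in(0,1/4)$ so that, for every $N$, at most $e^{N/100}$ vectors in $\{0,\pm2\}^N$ have at most $2\alpha N$ nonzero entries.
- Choose $\kappa\in(0,1/2)$ so small that $b:=1/(50\log(1/\kappa))$ satisfies $b\log(\sqrt\alpha/\kappa)>0.015$ and $b\log(601/\kappa)<0.025$.
- Put $\eta:=\kappa/100$ and $\epsilon:=\min(\eta\sqrt b/3,\ \alpha/100)$.

*Step 1: nearly binary variables.* Since $f$ is continuous, it violates midpoint log-concavity. So there is an $m$ such that the even function $g(t):=f(m+t)f(m-t)$ is not maximized at $0$. The function

$$
\varphi(\beta):=\max_t\,[\log g(t)-\beta t^2]
$$

is finite and convex, and each maximizer $t$ gives a subgradient $-t^2$. Choose $\beta>0$ at which $\varphi$ is differentiable, small enough that $0$ is not a maximizer. The maximizers are then exactly $\pm t_0$ for some $t_0>0$. As $k\to\infty$, the law $\nu_k$ with density proportional to $(g(t)e^{-\beta t^2})^k$ converges weakly to the uniform law on $\{\pm t_0\}$.

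Let $Z$ be a block of $2k$ coordinates of $\theta$. Put $e:=(1,-1,\dots,1,-1)$ and $\tau(z):=\langle e,z\rangle/(2k)$, and let $P$ project onto $e^\perp$. Observe $\sqrt{2\beta k}\,\tau(Z)$ and $\sqrt L\,P(Z-m\mathbf 1)$ with standard Gaussian noise. If all these outcomes equal zero, the posterior density is proportional to

$$
\prod_if(z_i)\,\exp\big(-\beta k\,\tau(z)^2-L\|P(z-m\mathbf 1)\|^2/2\big).
$$

As $L\to\infty$, the law of $\tau(Z)$ under this density converges to $\nu_k$, by dominated convergence. All these laws are supported in one bounded interval. We can therefore choose $k$, and then $L$, so that $X:=\tau(Z)/t_0$ and $S:=\operatorname{sign}X$ satisfy

$$
\mathbb E[(X-S)^2\mid\text{outcomes}]<\epsilon^2,\qquad 1/3<\mathbb P(S=1\mid\text{outcomes})<2/3 \tag{A.3}
$$

at the zero outcome. The posterior is continuous in the outcomes in total variation, and the outcomes have a positive density. Hence (A.3) holds with some probability $q>0$ that depends only on $f$.

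Apply this to $\lfloor d/(2k)\rfloor$ disjoint blocks. With probability $1-o(1)$, at least $N:=\lfloor qd/(4k)\rfloor$ of them satisfy (A.3). From now on we condition on this event. Select $N$ such blocks and collect their variables in $X\in\mathbb R^N$ and $S\in\{\pm1\}^N$. Given the data so far, the coordinates of $X$ are independent.

For any unit vector $v$, the quantity $\langle v,X\rangle$ equals $\langle v',\theta\rangle$ with $\|v'\|^2=1/(2kt_0^2)$. It thus suffices to reach a posterior under which some $\langle v,X\rangle$ has variance $\Omega(N)$.

*Step 2: separated clusters.* Let $n:=\lceil bN\rceil$, and draw an $n\times N$ matrix $B$ with independent $\mathcal N(0,1/N)$ entries. Suppose that $z\in\{0,\pm2\}^N$ has between $\alpha N$ and $2\alpha N$ nonzero entries. The bound $\mathbb P(\chi_n^2\le un)\le(eu)^{n/2}$ gives

$$
\mathbb P(\|Bz\|\le\kappa\sqrt n)\le(\kappa/\sqrt\alpha)^n\le e^{-0.015N}.
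$$

Also $\|B\|_{\rm op}\le3$ with probability $1-o(1)$. For large $N$ we can therefore fix $B$ with $\|B\|_{\rm op}\le3$ and $\|Bz\|>\kappa\sqrt n$ for all such $z$.

Observe $W:=BX+\eta G$, where $G$ is standard Gaussian, and put

$$
\mathcal C:=\{s\in\{\pm1\}^N:\ \|W-Bs\|\le\kappa\sqrt n/2\}.
$$

Since $\mathbb E\|W-BS\|^2\le9\epsilon^2N+\eta^2n\le2\eta^2n$, we have $\mathbb P(S\notin\mathcal C)\le0.0008$. No two points of $\mathcal C$ have Hamming distance in $[\alpha N,2\alpha N]$. So $\mathcal C$ splits into clusters of diameter less than $\alpha N$, at mutual distance more than $2\alpha N$.

Given the data of Step 1, we have $\operatorname{Cov}X\preceq4I$. The Gaussian maximum entropy bound then controls the mutual information:

$$
I(S;W)\le I(X;W)\le\frac n2\log(1+36/\eta^2)\le n\log(601/\kappa)\le0.025N+O(1).
$$

By (A.3), a fixed set of diameter less than $\alpha N$ contains $S$ with probability at most $e^{N/100}(2/3)^N\le e^{-0.39N}$. By Fano's inequality, such a set chosen after seeing $W$ contains $S$ with probability at most

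$$
\frac{I(S;W)+\log2}{0.39N}\le0.07
$$

for large $N$. Apply this to the most likely cluster. By Markov's inequality, with probability at least $0.86$ every cluster has posterior mass below $1/2$.

*Step 3: revealing the answer slowly.* Consider observing $tX+V_t$ for $t\ge0$, where $V$ is an independent Brownian motion in $\mathbb R^N$. Since $X$ is bounded, Bayes' formula shows that the posterior mass of each cluster is continuous in $t$. As $t\to\infty$, this mass tends to the indicator that the cluster contains $S$.

We can therefore choose a finite deterministic time grid such that, with probability at least $0.99$, two things hold. No cluster mass changes by more than $1/6$ between consecutive grid points, and if $S\in\mathcal C$ then its cluster has final mass at least $1/2$. The design observes the increments of the process on this grid.

By Doob's maximal inequality, each of the following holds at all grid points with probability at least $0.99$:

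$$
\mathbb P(S\notin\mathcal C\mid\text{data})\le1/12,\qquad\mathbb E\big[\|X-S\|^2\mid\text{data}\big]\le100\epsilon^2N .
$$

For large $d$, all the good events of the three steps hold together with probability at least $3/4$. On their intersection, consider the first grid point at which some cluster has mass at least $1/2$. That mass is at most $2/3$, so the other clusters have total mass at least $1/4$.

Take $s$ in the heavy cluster and put $v:=s/\sqrt N$. Then $\langle v,S\rangle>(1-2\alpha)\sqrt N$ on that cluster, and $\langle v,S\rangle<(1-4\alpha)\sqrt N$ on the others. The posterior variance of $\langle v,S\rangle$ is thus at least

$$
\tfrac12\cdot\tfrac14\cdot4\alpha^2N=\alpha^2N/2 .
$$

The posterior standard deviation of $\langle v,X\rangle$ is then at least $(\alpha/\sqrt2-10\epsilon)\sqrt N\ge\alpha\sqrt N/2$. ∎

### Proof of Remark 2.7

Such a design keeps the posterior uniform on a box. Consider a measurement on a rectangle with sides $a,b$. Up to reflections and exchanging the sides, the resulting chords are parallel to $(a,rb)$ for some $r\in[0,1]$.

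With probability $1-r$, the squared chord length $\ell^2$ equals $a^2+r^2b^2$. Otherwise the point lies in one of two corner triangles, and $\ell^2$ is uniform on $[0,a^2+r^2b^2]$. By Hölder's inequality,

$$
\mathbb E\ell^6=(a^2+r^2b^2)^3(1-3r/4)\le(a^6+b^6)\,(1+r^3)^2(1-3r/4).
$$

The function $(1+r^3)^2(1-3r/4)$ equals $1$ at both endpoints. Its derivative has the sign of $(1-r)(7r^2-r-1)$, so it first decreases and then increases. It is therefore at most $1$.

Consequently $\operatorname{Tr}(\Gamma_t/\gamma)^3$ is a nonnegative supermartingale starting at $d$, and the maximal inequality gives the claim. ∎

## Appendix B. Proofs of Section 3

### Proof of Theorem 3.1

*Part 1.* The stochastic variance reduction lemma of Hamidi and Bayati (2021) states that

$$
\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]\preceq\Gamma_t-ww^\top,\qquad w:=\frac{\Gamma_tA_t}{\sqrt{\sigma^2+A_t^\top\Gamma_tA_t}} .
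$$

We follow their concavity argument with a different potential. For $q:=p-1\in(0,1]$, the function $\operatorname{Tr}\Gamma^q$ is concave and increasing on the positive semidefinite cone. Apply Jensen's inequality, and then the tangent inequality on the range of $\Gamma_t$, which contains $w$. Since $A_t^\top\Gamma_tA_t\le1$, we get

$$
\mathbb E[\operatorname{Tr}\Gamma_{t+1}^q\mid\mathcal F_t]\le\operatorname{Tr}\Gamma_t^q-q\,w^\top\Gamma_t^{q-1}w\le\operatorname{Tr}\Gamma_t^q-\frac{q\,A_t^\top\Gamma_t^pA_t}{\sigma^2+1}.
$$

Take expectations and sum over $t$.

*Part 2.* We use the three-point example of Hamidi and Bayati (2021). Let $d=1$, and let $\theta$ equal $1/4$, $3/4$ and $0$ with probabilities $3\delta$, $\delta$ and $1-4\delta$. Let $A_t=1$ and let $Y_t$ be Bernoulli with mean $\theta$. Then $\Gamma_1\le\delta$. With probability $3\delta/2$ we have $Y_1=1$, and the posterior is then uniform on $\{1/4,3/4\}$, with variance $1/16$. Hence

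$$
\Pi_p/\Gamma_1^{p-1}\ge16^{-p}\delta^{2-p},
$$

which is unbounded as $\delta\to0$.

*Part 3.* Run the design of Theorem 2.3. With probability at least $1/2$, the top eigenvalue $\lambda$ of $\Gamma_{T+1}$ is at least $cd^{1/3}\gamma$. From then on, play a corresponding unit eigenvector $v$.

Condition on $\mathcal F_{T+1}$. The variable $Z:=\langle v,\theta\rangle$ is log-concave with variance $\lambda$. Its density is therefore at most $\lambda^{-1/2}$ (Lovász and Vempala 2007), and its differential entropy is at least $\frac12\log\lambda$. The next $j\le\sigma^2/\lambda$ observations carry at most $\frac12\log(1+j\lambda/\sigma^2)\le\frac12\log2$ nats about $Z$. A variable with entropy $h$ has variance at least $e^{2h}/(2\pi e)$, so Jensen's inequality gives

$$
\mathbb E[v^\top\Gamma_{T+1+j}\,v\mid\mathcal F_{T+1}]\ge\frac{\lambda}{4\pi e},\qquad 0\le j\le\lfloor\sigma^2/\lambda\rfloor .
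$$

We also have $v^\top\Gamma^pv\ge(v^\top\Gamma v)^p$ for every $\Gamma\succeq0$. Applying Jensen's inequality again and summing over these $j$,

$$
\Pi_p\ge\frac{\sigma^2\,\mathbb E\lambda^{p-1}}{(4\pi e)^p}\ge c_p\,\sigma^2d^{(p-1)/3}\gamma^{p-1}.
$$

Since $\operatorname{Tr}\Gamma_1^{p-1}=d\gamma^{p-1}$, this is the stated bound. ∎
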